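# Dynamic Programming without an Auxiliary Variable for a Minimax Problem with Additive Final Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimax control problems with additive final cost are usually solved by adding the past maximum to the state. We ask whether this is necessary, that is, whether the optimal cost at one time determines it at earlier times by a rule independent of the final cost. For bounded Lipschitz data, such a rule with finite speed of propagation exists exactly when the problem has the same values as a fixed Bolza problem.

We then consider smooth control-affine systems in which a power of the peak control is penalized and the control constraint is inactive. In the fully actuated case, the optimal cost satisfies almost everywhere a first order equation in time and state alone. A rule with finite speed exists if and only if a concavity condition holds, and it does hold on short horizons. In contrast, no rule exists, on any horizon, if the drift carries a control vector field out of the controlled directions. For linear systems we give an explicit necessary and sufficient condition.

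**Key words:** *minimax problem, dynamic programming principle, Hamilton-Jacobi-Bellman equation, viscosity solution, Bolza problem*

**AMS Classification:** 49L20, 49L25, 49K35

# 1 Introduction

In many control problems what is paid for is a peak, such as the largest thrust of an engine or the largest power drawn from a network. When the peak is the whole criterion, the optimal cost solves a Hamilton-Jacobi-Bellman (HJB) equation in time and state (see [4]). An added final cost changes the situation. A peak that has been paid for can be used again at no charge, so the tail of an optimal control need not be optimal.

For this reason, Aragone, Di Marco and González [3] state that no dynamic programming principle (DPP) is available in the variables $(t,x)$, and they introduce a variable that records the past maximum. Later treatments of maximum costs also enlarge the state (see [13, 14, 17]), or add a player with a state variable of its own (see [7]). The equation of [15] needs no enlargement, but it requires a criterion that can be computed backwards along each trajectory. For other time-inconsistent problems, time-consistent reformulations are given in [16] and, for equilibrium values, in [9, §8]. There the new criterion is built from the whole of the old one, final cost included.

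The failure of Bellman's argument does not decide whether the optimal cost $u$ obeys *some* recursion in $(t,x)$. For instance, if $y'=\alpha$, then for every Lipschitz $\Psi$,

$$\inf_\alpha\Big\{\tfrac12\operatorname*{ess\,sup}_{[t,T]}|\alpha|^2+\Psi(y(T))\Big\}=\inf_\alpha\Big\{\int_t^T\frac{|\alpha(s)|^2}{4(T-s)}\,ds+\Psi(y(T))\Big\}.$$

The two problems generally have different optimal controls, but they have the same values, and the second has a DPP.

Here we ask when $u(s,\cdot)$ determines $u(t,\cdot)$, for $t<s$, by a rule that does not involve $\Psi$. To our knowledge this question has not been studied. Under the hypotheses of [3] on the dynamics and running cost, every such rule with finite speed of propagation comes from a Bolza problem (Theorem 3.1). The main results concern smooth systems $y'=b+\sigma\alpha$ with cost $\frac1\kappa\operatorname{ess\,sup}|\alpha|^\kappa+\Psi(y(T))$, where $\kappa>1$ and the control constraint is inactive.

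- If $\sigma$ is uniformly invertible, the optimal peak can be read from the gradient of $u$ wherever that gradient exists. This gives a first order equation in $(t,x)$, independent of $\Psi$, on every horizon (Theorem 4.1).
- For these systems, a DPP with finite speed is equivalent to a concavity property of that equation (Theorem 4.2). The property holds on short horizons, and $u$ is then the unique viscosity solution of an ordinary HJB equation (Theorem 4.3).
- For arbitrary $\sigma$, any DPP forces an explicit function $K$ to be convex (Theorem 5.1). This excludes, for example, the double integrator on every horizon. For linear systems the condition is also sufficient (Theorem 5.2).

Several tools come from elsewhere. Recovering an equation from a monotone semigroup goes back to [1, 8]. The proof of Theorem 3.1 combines min-plus residuation [11] with the metric derivative [2]. Equality on subdifferentials is the notion of solution used in [5]. Testing with minima of smooth solutions is familiar from the comparison of variational and viscosity solutions of a given nonconvex equation (see [6, 19]).

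In §2 we present the problem, and in §3 we define the DPP and relate it to Bolza problems. In §4 we derive the equation and the concavity criterion. In §5 we treat the obstruction and linear systems.

# 2 The optimization problem

## 2.1 Presentation of the problem

The state evolves in $\mathbb R^m$ according to

$$y'(s)=g(s,y(s),\alpha(s)),\qquad y(t)=x,$$

with $\alpha\in L^\infty([t,T],A)$. For $t<T$, the optimal cost is

$$u_\Psi(t,x)=\inf_\alpha J(t,x,\alpha),\qquad J(t,x,\alpha)=\operatorname*{ess\,sup}_{s\in[t,T]}f(s,y(s),\alpha(s))+\Psi(y(T)).$$

As in [3], we put $u_\Psi(T,x)=\min_{a\in A}f(T,x,a)+\Psi(x)$.

The final cost ranges over the set $\mathrm{Lip}_L$ of $L$-Lipschitz functions on $\mathbb R^m$, where $L>0$. We write $u$ for $u_\Psi$, $u_j$ for $u_{\Psi_j}$, and $\|\alpha\|$ for the $L^\infty$ norm of a control.

## 2.2 General assumptions

The first hypothesis is assumed throughout. The others are invoked where needed.

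($H_1$) $A$ is compact. The functions $f$ and $g$ are bounded, uniformly continuous, and Lipschitz in $(t,x)$ uniformly in $a$.

($H_2$) $A=\{a\in\mathbb R^d:|a|\le r_A\}$ with $r_A>0$, and

$$g=b(t,x)+\sigma(t,x)a,\qquad f=|a|^\kappa/\kappa,\qquad \kappa>1.$$

The functions $b,\sigma$ are $C^4$ and bounded, together with their derivatives up to order four. We put $\nu=1/(\kappa-1)$.

($H_3$) $r_A^{\kappa-1}>\kappa L\|\sigma\|_\infty Te^{T\|b_x\|_\infty}$.

($H_4$) $d=m$, and $\sigma$ is invertible with bounded inverse.

## 2.3 Properties of the optimal cost

($P_1$) *For constants $c$, $u_{\Psi+c}=u_\Psi+c$. If $\Psi=\inf_i\Psi_i$ is finite, then $u_\Psi=\inf_iu_{\Psi_i}$.*

This follows by exchanging the infima.

($P_2$) *The functions $u_\Psi$, $\Psi\in\mathrm{Lip}_L$, have a common Lipschitz constant on $[0,T]\times\mathbb R^m$.*

The estimate in $x$ is Gronwall's lemma. For $t<t'$, one inequality follows by restricting a control to $[t',T]$. For the other, prefix on $[t,t']$ a constant control minimizing $f(t',x,\cdot)$, and note that every control starting from $(t',x')$ has peak at least $\min_af(t',x',a)$.

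($P_3$) *Under ($H_2$), optimal controls exist. Every $\alpha\in L^\infty([t,T],\mathbb R^d)$ that does at least as well as the zero control satisfies*

$$\|\alpha\|^{\kappa-1}\le\kappa L\|\sigma\|_\infty Te^{T\|b_x\|_\infty}.\tag{1}$$

*In particular, under ($H_3$) the constraint $\alpha\in A$ is inactive.*

Existence follows from weak-$*$ compactness. By Gronwall's lemma, $\alpha$ moves the final state by at most $\|\sigma\|_\infty Te^{T\|b_x\|_\infty}\|\alpha\|$, which gives (1).

# 3 Dynamic programming in the original variables

## 3.1 Definition of the principle

**Definition 3.1** *Let $0<C\le\infty$. We say that $\mathrm{DPP}(L,C)$ holds if, for all $0\le t<s\le T$, $x\in\mathbb R^m$ and $\Psi_1,\Psi_2\in\mathrm{Lip}_L$,*

$$u_1(s,z)=u_2(s,z)\ \text{ whenever } |z-x|\le C(s-t)\quad\Longrightarrow\quad u_1(t,x)=u_2(t,x).$$

Any recursion $u(t,\cdot)=S_{t,s}\,u(s,\cdot)$ with $S_{t,s}$ independent of $\Psi$ implies $\mathrm{DPP}(L,\infty)$, whatever its form. A finite $C$ adds a finite speed of propagation.

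The definition is equivalent to the inequality

$$(u_1-u_2)(t,x)\le\sup_{|z-x|\le C(s-t)}(u_1-u_2)(s,z).\tag{2}$$

Clearly (2) implies the principle. Conversely, suppose that the right side is a finite number $c$, and let $\Psi_3=\min\{\Psi_1,\Psi_2+c\}$. By ($P_1$), $u_3=\min\{u_1,u_2+c\}$, which agrees with $u_1$ on the ball at time $s$. Hence $u_1(t,x)=u_3(t,x)\le u_2(t,x)+c$. The same argument works within the class of bounded final costs.

## 3.2 The equivalent Bolza problem

**Theorem 3.1** *Assume ($H_1$) and $C<\infty$. Then $\mathrm{DPP}(L,C)$ holds if and only if there is a bounded Borel function $\ell(t,x,w)$, $|w|\le C$, such that for every $\Psi\in\mathrm{Lip}_L$,*

$$u_\Psi(t,x)=\min\Big\{\int_t^T\ell(s,\gamma,\gamma')\,ds+u_\Psi(T,\gamma(T))\ :\ \gamma(t)=x,\ \gamma\text{ is }C\text{-Lipschitz}\Big\}.\tag{3}$$

*In that case there is a function $G(t,x,p)$, concave and $C$-Lipschitz in $p$, such that each $u_\Psi$ satisfies $u_t+G(t,x,u_x)=0$ at all its points of differentiability in $(0,T)\times\mathbb R^m$.*

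**Proof.** Formula (3) gives the usual DPP of a Bolza problem, and hence $\mathrm{DPP}(L,C)$. For the converse, define

$$k(t,x;s,z)=\sup_{\Psi\in\mathrm{Lip}_L}\{u_\Psi(t,x)-u_\Psi(s,z)\},\qquad \ell(t,x,w)=\liminf_{h\downarrow0}\frac{k(t,x;t+h,x+hw)}h.$$

By ($P_2$), $k$ is Lipschitz. It vanishes on the diagonal and satisfies the triangle inequality. So $\ell$ is Borel, and it is bounded for $|w|\le C$.

Fix $(t,x)$. The function $\Psi_1=\inf_{\Psi}\{\Psi-u_\Psi(t,x)\}$ is finite, because $\Psi(x)-u_\Psi(t,x)$ is bounded uniformly in $\Psi$. Thus $\Psi_1\in\mathrm{Lip}_L$, and ($P_1$) gives $u_1=-k(t,x;\cdot,\cdot)$. Apply (2) to $u_1$ and an arbitrary optimal cost $u$. This gives the inequality $\ge$ in

$$u(t,x)=\min_{|z-x|\le C(s-t)}\{k(t,x;s,z)+u(s,z)\},\tag{4}$$

and the opposite inequality follows from the definition of $k$.

Now apply (4) successively on a dyadic partition of $[t,T]$ and interpolate linearly. We obtain a $C$-Lipschitz curve $\gamma$ from $x$ such that

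$$u(s,\gamma(s))-u(s',\gamma(s'))=k(s,\gamma(s);s',\gamma(s'))\tag{5}$$

for consecutive nodes $s<s'$. By the triangle inequality, (5) holds for all pairs of nodes. Refining the partition and using the Arzelà–Ascoli theorem, we get a curve that satisfies (5) for all $s<s'$.

Along any $C$-Lipschitz curve, the definition of $k$ gives

$$-\frac d{ds}u(s,\gamma(s))\le\ell(s,\gamma(s),\gamma'(s))\quad\text{a.e.}$$

Equality holds along the curve satisfying (5). Integration proves (3).

Finally, put $G(t,x,p)=\inf_{|w|\le C}\{p\cdot w+\ell(t,x,w)\}$, and let $u$ have gradient $(q,p)$ at $(t,x)$. The definition of $k$ gives $-q-p\cdot w\le\ell(t,x,w)$ for all $w$. Let $z_h$ be a minimizer in (4) for $s=t+h$, and let $w$ be a limit point of $(z_h-x)/h$ as $h\downarrow0$. Then (4) gives $\ell(t,x,w)\le-q-p\cdot w$. Hence $q+G(t,x,p)=0$. □

**Example 3.1** Assume ($H_2$) and ($H_3$), with $b=0$ and $\sigma=\sigma(x)$ of any rank. Reparametrizing a trajectory preserves its end point and the length $l=\int_t^T|\alpha|$. The least peak cost for a given length is $(l/(T-t))^\kappa/\kappa$. By Hölder's inequality, this is also the least value of

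$$\int_t^T\frac{|\alpha(s)|^\kappa}{\kappa(1+\nu)^{\kappa-1}(T-s)}\,ds.$$

The latter minimum is attained when $|\alpha(s)|$ is proportional to $(T-s)^\nu$, and then $\|\alpha\|=(1+\nu)l/(T-t)$. So this integral, with controls bounded by $(1+\nu)r_A$, can replace the peak. Thus a DPP with finite speed holds on every horizon. The identity in §1 is a particular case.

**Remark 3.1** Hypothesis ($H_3$) cannot be dropped from this example. For $y'=a\in[-1,1]$, $f=a^2/2$ and $\Psi(y)=py$, we find $u_t=|p|\min\{(T-t)|p|,1\}$. If $LT>1$ and $t$ is small, this is not convex in $p\in[-L,L]$. Theorem 3.1 then excludes every DPP with finite speed.

# 4 Hamilton-Jacobi-Bellman equation

In this section we assume ($H_2$)–($H_4$). For $r\ge0$, let

$$H(t,x,p,r)=p\cdot b(t,x)-r\,|\sigma(t,x)^\top p|.$$

For $p\ne0$, the *extremal with data $(t,x,p,r)$* is the solution on $[t,T]$ of

$$Y'=H_p(s,Y,P,r),\qquad P'=-H_x(s,Y,P,r),\qquad (Y,P)(t)=(x,p).$$

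Since $|P'|\le(\|b_x\|_\infty+r\|\sigma_x\|_\infty)|P|$, this solution exists and $P$ never vanishes. The curve $Y$ is the trajectory of the control $-r\sigma^\top P/|\sigma^\top P|$. For $p=0$ and $r=0$, the extremal is the uncontrolled trajectory with $P=0$. Define

$$\Lambda(t,x,p,r)=\int_t^T|\sigma(s,Y(s))^\top P(s)|\,ds,\qquad\Lambda(t,x,0,r)=0.$$

This function is positively homogeneous of degree one in $p$, and it does not depend on $\Psi$.

We denote by $D^-u$ and $D^+u$ the viscosity subdifferential and superdifferential in $(t,x)$, and by $D^*u$ the set of limits of gradients. We use the following facts from [10, Ch. 3]:

- If $u$ is locally Lipschitz, then $D^+u\subset\operatorname{co}D^*u$.
- If $u$ is locally semiconcave, its one-sided derivative in a direction $v$ is $\min\{\zeta\cdot v:\zeta\in D^*u\}$, and $u$ is differentiable wherever $D^*u$ is a singleton.

## 4.1 The equation satisfied by the optimal cost

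**Theorem 4.1** *Assume ($H_2$)–($H_4$). Let $\Psi\in\mathrm{Lip}_L$, $0<t<T$ and $(q,p)\in D^-u(t,x)$. Then the optimal control at $(t,x)$ is unique. Its norm $r$ satisfies*

$$q+H(t,x,p,r)=0,\qquad r^{\kappa-1}=\Lambda(t,x,p,r),\tag{6}$$

*and its trajectory is that of the extremal with data $(t,x,p,r)$. In particular, at every point of differentiability, and so almost everywhere, either $u_t=0$ and $u_x=0$, or*

$$\left(\frac{u_t+b\cdot u_x}{|\sigma^\top u_x|}\right)^{\kappa-1}=\Lambda\Big(t,x,u_x,\frac{u_t+b\cdot u_x}{|\sigma^\top u_x|}\Big).\tag{7}$$

**Proof.** Let $\varphi\in C^1$ touch $u$ from below at $(t,x)$, with gradient $(q,p)$ there. Let $\alpha$ be an optimal control, with trajectory $y$. For a control $\beta$ on $[t',T]$, let $y^\beta$ solve the state equation backwards from $y^\beta(T)=y(T)$. Whenever $(t',y^\beta(t'))$ is near $(t,x)$,

$$\varphi(t',y^\beta(t'))\le u(t',y^\beta(t'))\le\|\beta\|^\kappa/\kappa+\Psi(y(T)),\tag{8}$$

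with equality for $t'=t$ and $\beta=\alpha$.

Let $P$ solve $P'=-g_x(s,y,\alpha)^\top P$ with $P(t)=p$. Take $\eta\in L^\infty([t,T],\mathbb R^d)$ and $\beta=\alpha+\varepsilon\eta$, which is admissible for small $\varepsilon$ by ($P_3$). The derivative $\xi$ of $y^\beta$ at $\varepsilon=0$ satisfies $\xi'=g_x\xi+\sigma\eta$ and $\xi(T)=0$. Therefore

$$p\cdot\xi(t)=-\int_t^T\sigma^\top P\cdot\eta\,ds.$$

Using (8) and the convexity of $\|\cdot\|^\kappa$, and letting $\varepsilon\downarrow0$, we get

$$-\int_t^T\sigma^\top P\cdot\eta\,ds\le\frac{\|\alpha+\eta\|^\kappa-\|\alpha\|^\kappa}\kappa.$$

So $\alpha$ minimizes $\beta\mapsto\|\beta\|^\kappa/\kappa+\int_t^T\sigma^\top P\cdot\beta\,ds$ over $L^\infty$.

If $p=0$, then $P=0$ and $\alpha=0$. Otherwise $\sigma^\top P$ never vanishes, and the only minimizer is

$$\alpha=-r\,\frac{\sigma^\top P}{|\sigma^\top P|},\qquad r^{\kappa-1}=\int_t^T|\sigma^\top P|\,ds.$$

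In both cases $(y,P)$ is the extremal with data $(t,x,p,r)$, and the second identity in (6) holds.

The control $\alpha$ is continuous and $|\alpha|\equiv r$. Extend it by $\alpha(t)$ to the left of $t$. By (8), the $C^1$ function $t'\mapsto\varphi(t',y(t'))$ has a local maximum at $t$. Hence $q+p\cdot y'(t)=0$, which is the first identity in (6).

Finally, (6) determines $r$ from $(q,p)$, so the optimal control is unique. Eliminating $r$ gives (7). □

## 4.2 A criterion for the dynamic programming principle

Let $\Gamma(t,x)$ be the set of gradients at $(t,x)$ of those $u_\Psi$, $\Psi\in\mathrm{Lip}_L$, that are differentiable there. By Theorem 4.1, it is contained in the set of pairs $(q,p)$ that satisfy (6) for some $r\ge0$.

**Theorem 4.2** *Assume ($H_2$)–($H_4$) and $C<\infty$. Then $\mathrm{DPP}(L,C)$ holds if and only if, for each $(t,x)\in(0,T)\times\mathbb R^m$, there is a concave $C$-Lipschitz function $G_{t,x}$ on $\mathbb R^m$ such that*

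$$q+G_{t,x}(p)=0\qquad\text{for all }(q,p)\in\Gamma(t,x).$$

*No regularity of $G_{t,x}$ with respect to $(t,x)$ is required.*

**Proof.** Necessity is part of Theorem 3.1. For sufficiency we prove (2).

Call $\Psi$ *regular* if it is $C^2$ with bounded second derivatives and $\|\Psi_x\|_\infty<L$. Every element of $\mathrm{Lip}_L$ is a locally uniform limit of regular functions. Since $g$ is bounded, the optimal costs then converge locally uniformly. So we may assume that $\Psi_1$ and $\Psi_2$ are regular. By Note 4.1 below, $u_1$ and $u_2$ are locally semiconcave, and their limiting gradients belong to $\Gamma$.

Consider the continuous function

$$M(\theta)=\max_{|z-x|\le C(\theta-t)}(u_1-u_2)(\theta,z),\qquad t\le\theta\le s.$$

Fix $\theta\in(t,s)$, a maximizer $z$, and $(q,p)\in D^*u_2(\theta,z)$. Let $w$ be a supergradient of $G_{\theta,z}$ at $p$, so that $|w|\le C$. For every $(q',p')\in\Gamma(\theta,z)$,

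$$q'+p'\cdot w=-G_{\theta,z}(p')+p'\cdot w\ \ge\ -G_{\theta,z}(p)+p\cdot w=q+p\cdot w.$$

Consequently, at $(\theta,z)$ and in the direction $(1,w)$, the derivative of $u_1$ is at least $q+p\cdot w$, while that of $u_2$ is at most $q+p\cdot w$.

The point $z+hw$ is admissible in the maximum defining $M(\theta+h)$. Hence the lower right Dini derivative of $M$ is nonnegative on $(t,s)$. It follows that $M(t)\le M(s)$, which is (2). □

**Note 4.1** *If $\Psi$ is regular, then $u$ is locally semiconcave on $(0,T)\times\mathbb R^m$, and $D^*u(t,x)\subset\Gamma(t,x)$.*

**Proof.** Rescaling time, we write $u(t,x)$ as the infimum over $\omega\in L^\infty([0,1],A)$ of $\|\omega\|^\kappa/\kappa+\Psi(Z(1))$, where

$$Z'(\theta)=(T-t)\,g\big(t+\theta(T-t),Z(\theta),\omega(\theta)\big),\qquad Z(0)=x.$$

These functions of $(t,x)$ have second derivatives bounded uniformly in $\omega$. So $u$ is semiconcave.

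Let $(q,p)$ be the limit of gradients $(q_n,p_n)$ taken at points $(t_n,x_n)\to(t,x)$. Theorem 4.1 gives optimal controls $\alpha_n$ of norm $r_n$, with extremals $(Y_n,P_n)$. The function $J(t_n,\cdot,\alpha_n)-u(t_n,\cdot)$ has a minimum at $x_n$, so $p_n=J_x(t_n,x_n,\alpha_n)$. By the adjoint equation, this means that $P_n(T)=\Psi_x(Y_n(T))$.

Pass to a subsequence with $r_n\to r$. If $p=0$, then $r=0$ by (6). In every case the extremals converge to the one with data $(t,x,p,r)$, and

$$u(t,x)=r^\kappa/\kappa+\Psi(Y(T)),\qquad P(T)=\Psi_x(Y(T)),\qquad q=-H(t,x,p,r).\tag{9}$$

Now put

$$\tilde\Psi(z)=\Psi(z)+\varepsilon\,\frac{|z-Y(T)|^2}{1+|z-Y(T)|^2}.$$

For small $\varepsilon>0$ this function is regular, and its optimal cost satisfies $\tilde u(t,x)=u(t,x)$. Any $(\tilde q,\tilde p)\in D^*\tilde u(t,x)$ has an extremal $(\tilde Y,\tilde P)$, with parameter $\tilde r$, that satisfies (9) for $\tilde\Psi$.

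Since $\tilde r^\kappa/\kappa+\Psi(\tilde Y(T))\ge u(t,x)$, the added term must vanish at $\tilde Y(T)$. Thus $\tilde Y(T)=Y(T)$, and then $\tilde r=r$ and $\tilde P(T)=P(T)$. Backward uniqueness of extremals gives $(\tilde q,\tilde p)=(q,p)$. So $\tilde u$ is differentiable at $(t,x)$ with gradient $(q,p)$. □

## 4.3 The optimal cost as the unique viscosity solution

For $r=0$ the extremal is the uncontrolled trajectory, and $P'=-b_x^\top P$. Hence $\Lambda(t,x,\cdot,0)$ is a seminorm, which is defined even without ($H_4$). Put

$$K(t,x,p)=|\sigma(t,x)^\top p|\;\Lambda(t,x,p,0)^\nu.\tag{10}$$

We consider the condition

$$K_{pp}(t,x,p)\ge\delta\,(T-t)^\nu I\qquad\text{for } t<T,\ x\in\mathbb R^m,\ |p|=1.\tag{11}$$

**Theorem 4.3** *Assume ($H_2$)–($H_4$). The constants below may depend on $\kappa$ and on the bounds for $\sigma^{-1}$, $b$, $\sigma$ and the derivatives of $b$ and $\sigma$.*

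*(a) There are $T_0,\delta>0$ such that (11) holds whenever $T\le T_0$.*

*(b) Suppose that (11) holds for some $\delta>0$. There is $\varepsilon_0>0$, depending also on $\delta$ and on an upper bound for $T$, such that the following statements hold if $LT\le\varepsilon_0$.*

- *For $|p|\le L_1:=Le^{T(\|b_x\|_\infty+\|\sigma_x\|_\infty)}$, the equation $r^{\kappa-1}=\Lambda(t,x,p,r)$ has a unique root $R(t,x,p)$ in $[0,1]$.*
- *The function $\mathcal H(t,x,p)=H(t,x,p,R(t,x,p))$ is concave in $p$, and $\mathrm{DPP}(L,C)$ holds for some $C<\infty$.*
- *Extend $\mathcal H$ to all $p$ by (13) below. For every bounded $\Psi\in\mathrm{Lip}_L$, $u_\Psi$ is the unique bounded Lipschitz viscosity solution of*

$$-u_t-\mathcal H(t,x,u_x)=0,\qquad u(T,\cdot)=\Psi.\tag{12}$$

In particular, for each $L$ these conclusions hold on all sufficiently short horizons.

**Proof.** Write $\tau=T-t$.

(a) We have $\Lambda(t,x,p,0)=\int_t^T|S(s)p|\,ds$, with matrices $S(s)=\sigma(t,x)^\top+O(\tau)$. So $\tau^{-\nu}K=|\sigma^\top p|^{1+\nu}+O(\tau)$ in $C^2$ near the unit sphere, uniformly in $(t,x)$. The Hessian of $|\sigma^\top p|^{1+\nu}$ is uniformly positive definite there, which proves (a).

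(b) For small $LT$, (1) shows that optimal controls have norm at most $1$. By Gronwall's lemma, $u$ is then $L_1$-Lipschitz in $x$.

Let $h(\pi,r)=(\Lambda(t,x,\pi,r)/\tau)^\nu$ for $\frac12\le|\pi|\le2$ and $0\le r\le1$. Along the corresponding extremals, $|\sigma^\top P|$ is bounded above and away from zero. Therefore $h$ is bounded in $C^3$, uniformly in $(t,x)$.

Write $p=\mu\pi$ with $0<\mu\le L_1$, and put $\varepsilon=(\tau\mu)^\nu\le(TL_1)^\nu$. The equation for $r$ becomes

$$r=\varepsilon\,h(\pi,r).$$

For small $\varepsilon$, the right side is a contraction of $[0,1]$ with constant at most $\frac12$. This defines $R$, with $R=0$ when $p=0$ or $t=T$.

Implicit differentiation shows that $\pi\mapsto R(t,x,\mu\pi)$ is $O(\varepsilon)$ in $C^2$. Substituting this back, we find that $\mathcal K=R\,|\sigma^\top p|$ satisfies

$$\mathcal K(t,x,\mu\pi)=\mu\varepsilon\,\big[\tau^{-\nu}K(t,x,\pi)+O(\varepsilon)\big]\qquad\text{in }C^2\text{ with respect to }\pi.$$

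By (11), $\mathcal K_{pp}$ is positive definite for $0<|p|\le L_1$ when $\varepsilon_0$ is small. Moreover $\mathcal K_p=O((\tau|p|)^\nu)$, so $\mathcal K$ is $C^1$ at $p=0$. Thus $\mathcal H=p\cdot b-\mathcal K$ is concave on the ball, with a Lipschitz constant $C$ independent of $(t,x)$. The formula

$$\mathcal H(t,x,p)=\max_{|p'|\le L_1}\{\mathcal H(t,x,p')-C|p-p'|\}\tag{13}$$

extends it to a concave $C$-Lipschitz function of $p\in\mathbb R^m$.

By Theorem 4.1, $q+\mathcal H(t,x,p)=0$ on $D^-u(t,x)$. So Theorem 4.2 gives $\mathrm{DPP}(L,C)$, and $u$ is a supersolution of (12).

The contraction $r\mapsto\Lambda(t,x,p,r)^\nu$ depends uniformly continuously on $(t,x,p)$ for $|p|\le L_1$. Hence $R$ and $\mathcal H$ are uniformly continuous. It follows that $q+\mathcal H=0$ on $D^*u$, and by concavity $q+\mathcal H\ge0$ on $D^+u\subset\operatorname{co}D^*u$. So $u$ is also a subsolution.

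Finally, for a uniformly continuous Hamiltonian, the Cauchy problem has at most one bounded Lipschitz viscosity solution (see [12]). □

# 5 Problems that need the auxiliary variable

## 5.1 A necessary condition

We now drop ($H_4$). The convexity of the function $K$ in (10), which was sufficient above in a uniform form and for small $LT$, turns out to be necessary for a DPP of any form.

**Theorem 5.1** *Assume ($H_2$). If $\mathrm{DPP}(L,\infty)$ holds for some $L>0$, even only among bounded final costs, then $K(t,x,\cdot)$ is convex for every $(t,x)\in[0,T)\times\mathbb R^m$.*

**Proof.** Fix $(t,x)$. We first remove the drift. Let $\Phi(s,z)$ be the position at time $T$ of the uncontrolled trajectory from $(s,z)$. In the variable $\xi=\Phi(s,y)-\Phi(t,x)$, the system becomes $\xi'=\tilde\sigma(s,\xi)\alpha$, where $\tilde\sigma=\Phi_z\sigma$ is bounded and Lipschitz. This change of variable is a bijection at each time and a translation at time $T$, so it preserves the hypothesis.

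Put

$$B(s)=\tilde\sigma(s,0),\qquad N_s(\eta)=\int_s^T|B(\theta)^\top\eta|\,d\theta,\qquad F_s=\frac{N_s^{1+\nu}}{1+\nu}.\tag{14}$$

Along the uncontrolled trajectory from $(t,x)$, the function $\Phi_z^\top\eta$ solves $P'=-b_x^\top P$. Hence

$$K(t,x,\Phi_z(t,x)^\top\eta)=|B(t)^\top\eta|\,N_t(\eta)^\nu=\lim_{s\downarrow t}\frac{F_t(\eta)-F_s(\eta)}{s-t}.$$

It is therefore enough to prove that $E=F_t-F_s$ is convex for each $s\in(t,T)$.

*The linearized problem.* Let $\eta_1,\dots,\eta_{m+1}$ be the vertices of a nondegenerate simplex, and let $\eta_0=\sum_i\mu_i\eta_i$ with $\mu_i>0$ and $\sum_i\mu_i=1$. Define

$$\psi_0(\zeta)=\eta_0\cdot\zeta+F_s(\eta_0),\qquad\psi_1(\zeta)=\min_{i\ge1}\{\eta_i\cdot\zeta+F_s(\eta_i)\},$$

$$U_j(\theta,\zeta)=\min_{\beta\in L^\infty}\Big\{\frac{\|\beta\|^\kappa}\kappa+\psi_j\Big(\zeta+\int_\theta^TB\beta\Big)\Big\},\qquad j=0,1.$$

For the final cost $\zeta\mapsto\eta\cdot\zeta$, this minimum equals $\eta\cdot\zeta-F_\theta(\eta)$. Consequently,

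$$U_1(s,\zeta)=\min_{i\ge1}\eta_i\cdot\zeta\le\eta_0\cdot\zeta=U_0(s,\zeta)\qquad\text{for all }\zeta.\tag{15}$$

Since the simplex is nondegenerate, there is $\zeta^*$ for which the numbers $\eta_i\cdot\zeta^*-E(\eta_i)$, $i\ge1$, are all equal. At that point,

$$U_1(t,\zeta^*)-U_0(t,\zeta^*)=E(\eta_0)-\sum_i\mu_iE(\eta_i).\tag{16}$$

*The nonlinear problem.* Let $\Psi_j^\varepsilon(\xi)$ be $\varepsilon^\kappa\psi_j(\xi/\varepsilon)$ truncated to $[-1,1]$, and let $u_j^\varepsilon$ be its optimal cost. The Lipschitz constant of $\Psi_j^\varepsilon$ is $O(\varepsilon^{\kappa-1})$, which is at most $L$ for small $\varepsilon$. By (1), the optimal controls have the form $\varepsilon\beta$ with $\|\beta\|$ uniformly bounded. The minimizers defining $U_j$ are uniformly bounded for the same reason.

For bounded $\beta$ and $\zeta$, the control $\varepsilon\beta$ takes $(\theta,\varepsilon\zeta)$ to the final state $\varepsilon(\zeta+\int_\theta^TB\beta)+O(\varepsilon^2)$, where the truncation is inactive. Therefore, uniformly for bounded $\zeta$,

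$$u_j^\varepsilon(\theta,\varepsilon\zeta)=\varepsilon^\kappa U_j(\theta,\zeta)+O(\varepsilon^{\kappa+1}).\tag{17}$$

Because $\eta_0$ is interior to the simplex, $\psi_1\le\psi_0$ outside a ball. Hence $\Psi_1^\varepsilon\le\Psi_0^\varepsilon$ outside a ball of radius $O(\varepsilon)$. Optimal controls move the state by $O(\varepsilon)$, so there is $c$ such that $u_1^\varepsilon(s,\xi)\le u_0^\varepsilon(s,\xi)$ for $|\xi|\ge c\varepsilon$. For $|\xi|\le c\varepsilon$ we use (15) and (17). Together these give

$$\sup_\xi\,(u_1^\varepsilon-u_0^\varepsilon)(s,\xi)\le O(\varepsilon^{\kappa+1}).$$

By (2), the same bound holds at $(t,\varepsilon\zeta^*)$. Divide by $\varepsilon^\kappa$ and let $\varepsilon\to0$. From (16) and (17) we obtain $E(\eta_0)\le\sum_i\mu_iE(\eta_i)$. By continuity, this inequality extends to degenerate simplices and zero weights. So $E$ is convex. □

**Corollary 5.1** *Assume ($H_2$). Suppose that at some point $(t,x)$ with $t<T$ we have $\sigma(t,x)\neq0$, and that some column $\sigma_i$ satisfies*

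$$\partial_t\sigma_i+(\sigma_i)_x\,b-b_x\,\sigma_i\ \notin\ \operatorname{Im}\sigma(t,x).\tag{18}$$

*Then $\mathrm{DPP}(L,\infty)$ fails for every $L>0$.*

**Proof.** Choose $p$ orthogonal to $\operatorname{Im}\sigma(t,x)$ but not to the vector in (18). Along the extremal with $r=0$, the function $s\mapsto P(s)\cdot\sigma_i(s,Y(s))$ has nonzero derivative at $s=t$. Thus $\Lambda(t,x,p,0)>0$, while $K(t,x,\cdot)$ vanishes on $\mathbb Rp$.

Take $e$ with $\sigma^\top e\ne0$. If $K(t,x,\cdot)$ were convex, we would have $K(t,x,e+np)\le\frac12K(t,x,2e)$ for all $n$. But

$$K(t,x,e+np)=|\sigma^\top e|\,\Lambda(t,x,e+np,0)^\nu\to\infty.$$

The conclusion follows from Theorem 5.1. □

## 5.2 Linear systems

The substitution $z=e^{(T-s)M}y$ reduces a system $y'=My+B_0\alpha$ to $z'=B(s)\alpha$, with $B(s)=e^{(T-s)M}B_0$. It preserves $\mathrm{DPP}(L,\infty)$, and we understand the hypotheses to refer to the reduced system.

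For the double integrator, $B(s)=(T-s,1)^\top$ satisfies (18). So it has no DPP in $(t,x)$, however short the horizon and however small $L$.

**Theorem 5.2** *Assume ($H_2$) and ($H_3$), with $b=0$ and $\sigma=B(t)$ of any rank. The following are equivalent:*

1. *$\mathrm{DPP}(L,\infty)$ holds.*
2. *$\mathrm{DPP}(L,C)$ holds for some $C<\infty$, and hence so does a representation (3).*
3. *For every $t<T$, the following function of $p$ is convex:*

$$K(t,p)=|B(t)^\top p|\,\Big(\int_t^T|B(s)^\top p|\,ds\Big)^{\nu}.$$

**Proof.** Clearly 2 implies 1, and 1 implies 3 by Theorem 5.1. Assume 3, and define

$$c_t(\zeta)=\min\Big\{\|\alpha\|^\kappa/\kappa\ :\ \alpha\in L^\infty([t,T],\mathbb R^d),\ \int_t^TB\alpha=\zeta\Big\}.$$

This is a closed proper convex function, and its conjugate is the function $F_t$ of (14). By ($P_3$),

$$u(t,x)=\min_\zeta\{c_t(\zeta)+\Psi(x+\zeta)\}.$$

For $t<s$, the function $E=F_t-F_s=\int_t^sK(\theta,\cdot)\,d\theta$ is finite and convex. The conjugate of a sum of two finite convex functions is the infimal convolution of their conjugates [18, Theorem 16.4]. So $c_t$ is the infimal convolution of $E^*$ and $c_s$, and

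$$u(t,x)=\inf_\zeta\{E^*(\zeta)+u(s,x+\zeta)\}.\tag{19}$$

Let $C>0$ be an upper bound for $K$ on $\{|p|\le L+1\}$. Then $E^*(0)=0$ and $E^*(\zeta)\ge(L+1)|\zeta|-C(s-t)$. Since $u(s,\cdot)$ is $L$-Lipschitz, the points with $|\zeta|>C(s-t)$ can be discarded in (19). This proves 2. □

Even for fully actuated systems, the answer can change with the horizon.

**Corollary 5.2** *Consider $y_1'=\alpha_1$, $y_2'=-y_2+\alpha_2$ with $\kappa=2$, under ($H_3$). There is $T^*\in[1,5)$, independent of $L$, such that $\mathrm{DPP}(L,\infty)$ holds if and only if $T\le T^*$.*

**Proof.** Let $\tau=T-t$. After a linear change of $p$,

$$K=|p|\,N(p),\qquad N(p)=\int_0^\tau\sqrt{p_1^2+e^{2\theta}p_2^2}\;d\theta.$$

By Theorem 5.2, the DPP holds exactly when this function is convex for all $\tau\le T$. This condition is closed and monotone in $T$. It remains to show that $K$ is convex for $\tau\le1$ and is not convex for $\tau=5$.

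Let $n$ be the restriction of the norm $N$ to the unit circle, as a function of the angle. Then $\tau\le n\le\chi\tau$, where $\chi=(e^\tau-1)/\tau$. Convexity of $N$ gives $n+n''\ge0$, and $n^2+n'^2=|N_p|^2\le\chi^2n^2$.

In the polar frame, the Hessian of $K$ has diagonal entries $2n$ and $2n+n''$, and off-diagonal entry $n'$. Its determinant is therefore at least $2n^2-n'^2\ge(3-\chi^2)n^2$. For $\tau\le1$ we have $\chi\le e-1<\sqrt3$, so $K$ is convex.

Conversely, if $K$ is convex, then $\sqrt K$ is a norm. The triangle inequality gives, for $\lambda>0$,

$$\sqrt{\lambda\chi\tau}\le\sqrt{K(1,\lambda)}\le\sqrt\tau\,(1+\lambda\sqrt\chi).$$

Taking $\lambda=\chi^{-1/2}$ yields $\chi\le16$, which is false for $\tau=5$. □

# Conclusions

Whether a minimax problem with additive final cost needs the auxiliary variable depends on the system. We have studied smooth control-affine systems in which a power of the peak control is penalized and the control constraint is inactive.

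The variable can be dispensed with for autonomous systems without drift, and for fully actuated systems on short horizons. In those cases the peak can be replaced by an integral cost that is the same for all final costs in $\mathrm{Lip}_L$. Under condition (18), no recursion in $(t,x)$ exists at all, which proves the impossibility stated in [3] for that class. The criteria are exact for linear systems and, for principles with finite speed, for fully actuated nonlinear systems.

We have not obtained a comparable criterion for general underactuated nonlinear systems, or for running costs that depend on the state. For the latter, only Theorem 3.1 applies.

# References

[1] Alvarez L., F. Guichard, P.-L. Lions and J.-M. Morel, *Axioms and fundamental equations of image processing*, Arch. Rational Mech. Anal. **123**, 199-257 (1993).

[2] Ambrosio L., N. Gigli and G. Savaré, *Gradient flows in metric spaces and in the space of probability measures*, Birkhäuser, Basel (2005).

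[3] Aragone L.S., S.C. Di Marco and R.L.V. González, *Solution of a minimax problem with additive final cost*, Rapport de Recherche N°3394, INRIA (1998).

[4] Barron E.N. and H. Ishii, *The Bellman equation for minimizing the maximum cost*, Nonlinear Analysis **13**, 1067-1090 (1989).

[5] Barron E.N. and R. Jensen, *Semicontinuous viscosity solutions for Hamilton-Jacobi equations with convex Hamiltonians*, Comm. Partial Differential Equations **15** (1990).

[6] Bernard P., *Semi-concave singularities and the Hamilton-Jacobi equation*, arXiv:1406.0793.

[7] Bettiol P. and F. Rampazzo, *($L^\infty$ + Bolza) control problems as dynamic differential games*, NoDEA **20** (2013).

[8] Biton S., *Nonlinear monotone semigroups and viscosity solutions*, Ann. Inst. H. Poincaré Anal. Non Linéaire **18**, 383-402 (2001).

[9] Björk T., M. Khapko and A. Murgoci, *Time inconsistent stochastic control in continuous time: theory and examples*, arXiv:1612.03650.

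[10] Cannarsa P. and C. Sinestrari, *Semiconcave functions, Hamilton-Jacobi equations, and optimal control*, Birkhäuser, Boston (2004).

[11] Cohen G., S. Gaubert and J.-P. Quadrat, *Duality and separation theorems in idempotent semimodules*, Linear Algebra Appl. **379**, 395-422 (2004).

[12] Crandall M.G. and P.-L. Lions, *Viscosity solutions of Hamilton-Jacobi equations*, Trans. Amer. Math. Soc. **277**, 1-42 (1983).

[13] Di Marco S.C. and R.L.V. González, *On a system of Hamilton-Jacobi-Bellman inequalities associated to a minimax problem with additive final cost*, Int. J. Math. Math. Sci. **2003**, 72, 4517-4538 (2003).

[14] Jones M. and M.M. Peet, *Solving dynamic programming with supremum terms in the objective and application to optimal battery scheduling for electricity consumers subject to demand charges*, arXiv:1708.03714.

[15] Jones M. and M.M. Peet, *A generalization of Bellman's equation with application to path planning, obstacle avoidance and invariant set estimation*, arXiv:2006.08175.

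[16] Karnam C., J. Ma and J. Zhang, *Dynamic approaches for some time inconsistent problems*, arXiv:1604.03913.

[17] Molina E., A. Rapaport and H. Ramírez, *Equivalent formulations of optimal control problems with maximum cost and applications*, J. Optim. Theory Appl. **195**, 953-975 (2022).

[18] Rockafellar R.T., *Convex analysis*, Princeton University Press, Princeton (1970).

[19] Roos V., *Non-existence of global characteristics for viscosity solutions*, arXiv:1807.01038.
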